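# Limits of Graph-Structured Hardness: Digits of a Resistance and Twice-Occurring Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gao, Huang, Peng and Wang showed that unit-weight Laplacians, although easy to solve approximately over $\mathbb R$, are as hard as general linear systems over $\mathbb Z_p$. They also reduced real singularity testing to constant-free symbolic matrices of degree 1 and variable multiplicity 3. We study how far these two results extend.

Assuming the $k$-Cycle Hypothesis, we prove that computing $b=m^\beta$ bits of a *single* real effective resistance takes $(mb)^{1-o(1)}$ time, for every fixed rational $\beta\in(0,1]$. This holds in simple unweighted graphs with $m$ edges and maximum degree 3, and it matches the running time of known solvers. The lower bound also holds modulo $b$-bit powers of 3 and, when $\beta<2/3$, modulo $b$-bit primes. The main tool is an unconditional construction in which undirected unit resistors compute a sum over directed walks exactly.

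For symbolic matrices, we lower the multiplicity to 2 at the price of degree 2. No further improvement is possible by projections. For all remaining parameters, any reduction from $n\times n$ real matrices by an algebraic computation tree costs $\Omega(n^\omega)$, essentially the cost of testing singularity directly.

## 1 Introduction

A Laplacian system with $m$ edges can be solved to inverse polynomial accuracy in $\tilde O(m)$ time [ST04]. Chen, Gao, Huang, Peng and Wang [CGH+21] showed that this is unlikely to carry over to $\mathbb Z_p$, where unit-weight Laplacians of degree $O(\log p)$ already encode all linear systems. They describe the two tasks as reading an exact solution from opposite ends: a numerical solver finds its leading digits, and a modular solver finds its trailing digits.

This leaves open where the hardness begins. Known solvers produce $b$ leading bits in $\tilde O(mb)$ time. For a whole solution vector, that is just the size of the output. For one effective resistance, however, the input and output have total size $\tilde O(m+b)$, and a much faster algorithm is conceivable. The reductions of [CGH+21] say nothing about leading digits, because they use negative weights, which unit resistors imitate only modulo $p$.

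We show that negative weights are unnecessary. A cycle of 32 unit resistors, suitably wired, passes a signal forward and reflects none of it. A network of such cycles therefore behaves like a directed graph. For unit-weight graphs of maximum degree 3, we obtain the following.

- Under the $k$-Cycle Hypothesis, the bound $\tilde O(mb)$ is optimal up to $m^{o(1)}$ factors at every precision $b=m^\beta$ with rational $0<\beta\le1$.
- Under the same hypothesis, $b$ trailing digits in base $p$ also take $(mb)^{1-o(1)}$ time, for every fixed prime $p\ne2,7$.
- Exact real resistances are at least as hard as sparse singularity testing over $\mathbb Z_p$, for every fixed odd prime $p$.

The second part of [CGH+21] classifies constant-free symbolic matrices by degree and variable multiplicity. Multiplicity 1 is bipartite matching, and multiplicity 3 is as hard as scalar singularity testing. Multiplicity 2 was shown only to contain general matching. We complete the classification for algebraic reductions over $\mathbb R$.

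- With degree 2, multiplicity 2 is already as hard as scalar singularity testing.
- With degree 1 and multiplicity 2, every coefficient of the determinant factors into monomials and binomials. As a result, an algebraic reduction to this class costs $\Omega(n^\omega)$, where $\omega$ is the matrix multiplication exponent.

**Outline.** Section 2 reviews earlier work, Section 3 gives definitions, and Section 4 states the results. Section 5 builds the resistor gadget, and Section 6 applies it to Laplacian systems. Section 7 treats symbolic matrices and is independent of Sections 5 and 6.

## 2 Related Works

**Hardness of Structured Linear Systems.** Kyng and Zhang [KZ20] proved that slight generalizations of Laplacians are complete for real linear systems, and [CGH+21] proved completeness of Laplacians themselves over $\mathbb Z_p$. For general sparse matrices over finite fields, see [Wie86, CK22]. Exact rational solutions can be assembled digit by digit from a modular solver [Dix82] or from a numerical one [Wan06].

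**Lower Bounds for Effective Resistances.** Musco et al. [MNS+18] reduced triangle detection to accurately computing *all* effective resistances of a graph. Dwaraknath, Karmarkar and Sidford [DKS23] strengthened the bound for all pairs. For one coordinate or one pair there are query lower bounds [AKP19, CCP23], but these cannot exceed the input size. We know of no published superlinear lower bound for approximating a single resistance.

**Origins of the Construction.** Wave amplitudes, matched terminations and ring couplers are standard in microwave engineering [Poz11]. Childs [Chi09] used reflectionless graph gadgets to simulate quantum circuits. Representing signs by pairs of vertices is due to Gremban [Gre96]. Balázs and Folly [BF14] model non-reversible Markov chains electrically, using voltage multipliers in addition to resistors.

In Section 6.1 we record the start of a cycle in the length of a path. This idea appears in work of Potechin and Shallit on unary automata [PS20]. Künnemann et al. [KMS+23] use a counter for the same purpose under the $k$-Cycle Hypothesis.

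**Symbolic Matrices.** Lemma 7.2 generalizes the cancellation of odd cycles in the Tutte matrix [Tut47]. Determinants with few occurrences of each variable are usually studied with constant entries allowed [AJ15], so that they contain scalar matrices by definition. Our lower bound also uses the hardness of multiples of the determinant, due to Andrews and Forbes [AF22] and Andrews [And22].

## 3 Preliminaries

Algorithms run on a word RAM with logarithmic word size and may err with probability $1/3$. The notation $\tilde O$ hides polylogarithmic factors.

### 3.1 Circuits and Walk Sums

A *subcubic circuit* is a connected simple unweighted graph $G$ of maximum degree at most 3, with two terminals $s,t$. Let $L$ be its Laplacian and let $\chi=e_s-e_t$.

**Definition 1 (Resistance).** The resistance $R(G)$ is $\chi^\top x$, where $x$ is a real solution of $Lx=\chi$. The *resistance modulo $Q$* is defined in the same way over $\mathbb Z/Q\mathbb Z$, whenever the system is solvable there.

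The choice of solution does not matter. If $Lx=Ly=\chi$, then $\chi^\top x=y^\top Lx=\chi^\top y$.

**Definition 2 (Walk Sum).** A loopless digraph $D$ with distinct vertices $\sigma,\tau$ is *admissible* if:

- every vertex has in-degree at most 2, out-degree at most 2, and total degree at most 3;
- no arc enters $\sigma$ and no arc leaves $\tau$.

Its *walk sum* is
$$S(D)=\sum_{W:\ \sigma\to\tau}4^{-|W|},$$
where $W$ ranges over directed walks and $|W|$ is the number of arcs of $W$.

The sum converges, since at most $2^j$ walks of length $j$ start at any vertex.

### 3.2 The $k$-Cycle Hypothesis

**Hypothesis ([AHR+19]; see also [LVW18]).** For every $\varepsilon>0$ there is a $k$ such that no $O(N^{2-\varepsilon})$-time algorithm decides whether a digraph with $N$ arcs contains a directed cycle of length $k$.

### 3.3 Symbolic Matrix Classes and Reductions

A *pattern* consists of a dimension and a finite set of *terms*. Each term has a row, a column and a non-constant monomial. Giving each term $e$ a real coefficient $c_e$ and adding the terms in each position yields a square symbolic matrix $B$. We call $B$ *singular* if $\det B$ is the zero polynomial.

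Following [CGH+21], a pattern belongs to $\mathcal{SM}[d,\mu]$ if its monomials have degree at most $d$ and the exponents of each variable, summed over all terms, total at most $\mu$.

A reduction maps each $A\in\mathbb R^{n\times n}$ to a symbolic matrix that is singular exactly when $A$ is. We consider two kinds.

**Definition 3 (Projection).** A *projection* uses one fixed pattern, of any size. Each coefficient is a constant or a constant multiple of an entry of $A$.

**Definition 4 (Algebraic Reduction).** An *algebraic reduction* is a finite computation tree. Its nodes apply $+,-,\times,\div$ to entries of $A$, real constants and earlier values, or branch on whether a value is negative, zero or positive. No input causes a division by zero. Each leaf specifies a pattern and names an available value for each coefficient. The *cost* is the maximum, over all leaves, of the depth plus the number of terms.

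This model covers deterministic real RAM reductions without rounding, and it charges nothing for discrete computation.

## 4 Our Results

**Directed Walks from Unit Resistors.** Our Laplacian results rest on one identity.

**Theorem 4.1 (Walk Sums as Resistances).** *Given an admissible digraph $D$ with $n$ vertices, one can construct in $O(n)$ time a subcubic circuit $G$ with $O(n)$ edges and*
$$R(G)=24+S(D).$$
*If $D$ is acyclic, then $Lx=\chi$ has a solution with entries in $\mathbb Z[1/14]$.*

**Hardness of Leading Digits.** The next theorem gives the cost of each level of precision.

**Theorem 4.2 (Cost of $b$ Bits).**

1. *In a connected unweighted graph with $m$ edges, one effective resistance can be computed to additive error $2^{-b}$ in $\tilde O(mb)$ time for $b\ge1$, and exactly in $\tilde O(m^2)$ time.*
2. *Assume the $k$-Cycle Hypothesis. Fix a rational $\beta\in(0,1]$ and $\varepsilon>0$. No $O(m^{1+\beta-\varepsilon})$-time algorithm computes the resistance of every $m$-edge subcubic circuit to additive error $2^{-m^\beta}$.*

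Part 1 is standard iterative refinement, included to show that Part 2 is tight. The degree bound is also optimal, since paths and cycles have closed-form resistances.

**Hardness of Trailing Digits.** The same instances are hard from the other end.

**Theorem 4.3 (Large Moduli).** *Assume the $k$-Cycle Hypothesis. Fix a rational $\beta\in(0,1]$, $\varepsilon>0$, and a prime $p\ne2,7$. No $O(m^{1+\beta-\varepsilon})$-time algorithm, given an $m$-edge subcubic circuit and a power $Q\le2^{m^\beta}$ of $p$, computes the resistance modulo $Q$ whenever it is defined. If $\beta<2/3$, the same holds with $Q$ ranging over the primes up to $2^{m^\beta}$.*

Chen et al. ask what a fast modular solver would give for exact solving through Dixon's scheme. Under the hypothesis, Theorems 4.2 and 4.3 show that it cannot give truly subquadratic time, even for one potential difference. They give no superlinear bound for word-size primes.

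**From $\mathbb Z_p$ to Exact Real Resistances.** Hardness of the exact problem also follows from hardness of sparse linear algebra over $\mathbb Z_p$, which is the premise of [CGH+21].

**Theorem 4.4.** *Fix an odd prime $p$. Testing singularity of a matrix over $\mathbb Z_p$ with $N$ non-zero entries reduces, in randomized $\tilde O(N)$ time, to computing the exact resistances of $O(1)$ subcubic circuits with $O(N\log N)$ edges.*

**Hardness of Symbolic Matrices.** The last result needs no complexity assumption.

**Theorem 4.5 (Threshold for Symbolic Matrices).** *Let $d,\mu\ge1$ and $n\ge3$.*

1. *If $\mu\ge3$, or if $\mu=2$ and $d\ge2$, there is a projection from $n\times n$ real matrices to $\mathcal{SM}[d,\mu]$. On matrices with a given support of size $N\ge n$, it needs only $O(N)$ terms and $O(N)$ time.*
2. *In all other cases there is no projection, of any size, and every algebraic reduction to $\mathcal{SM}[d,\mu]$ has cost at least $\lfloor n/3\rfloor^\omega/18$.*

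The case $\mu\ge3$ is due to [CGH+21]. The exponent in Part 2 is optimal, because a reduction can test singularity itself in $n^{\omega+o(1)}$ operations. In particular, a near-linear time algebraic reduction to $\mathcal{SM}[1,2]$ would imply $\omega=2$.

## 5 Resistance Circuits Without Reflection

### 5.1 The Ring Gadget

A *ring* is a cycle of 32 unit edges. Mark every fourth vertex, and call the marked vertices $u_0,\dots,u_7$ in cyclic order. For $j=0,1,2,3$, *port $j$* is the ordered antipodal pair $(u_j,u_{j+4})$. Ports 0 and 2 are *inputs*, and ports 1 and 3 are *outputs*.

In a *ring network*, each port of each ring has exactly one of two attachments.

- A *wire* joins it to a port of another ring. It consists of one edge between the two first vertices and one edge between the two second vertices.
- A *terminator* is a path of 8 edges between the port's own two vertices.

The resulting graph is simple and has maximum degree 3. Define
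$$H=\begin{pmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{pmatrix},\qquad\text{so that } H^2=2I.$$

For each ring, choose a vector $a\in\mathbb R^4$ of *incoming amplitudes*, indexed by its ports. Its *outgoing amplitudes* are $c=Ha/4$. Give $u_j$ the potential
$$V_j=3a_j+4c_j,$$
and give $u_{j+4}$ the potential $-V_j$. Interpolate linearly along the ring segments and terminators. Let $\varphi$ be the resulting potential vector.

**Lemma 5.1.** *Suppose that $a_\pi=c_{\pi'}$ and $a_{\pi'}=c_\pi$ whenever ports $\pi,\pi'$ are wired together. Then $L\varphi$ equals $7a_\pi/4$ at the first vertex of each terminated port $\pi$, equals $-7a_\pi/4$ at its second vertex, and is zero elsewhere.*

*Proof.* Linear interpolation gives $L\varphi=0$ at every vertex of degree 2. By antisymmetry, it remains to check the first vertex of each port.

The potentials of the two marked neighbours of $u_j$ sum to $(HV)_j$, and each ring segment has resistance 4. Since $V=(3I+H)a$, the currents from $u_0,\dots,u_3$ into the ring are
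$$\tfrac14(2I-H)V=\tfrac14(6I-H-H^2)a=a-\tfrac14Ha=a-c.$$

If $\pi$ is wired to $\pi'$, the current into the wire is
$$V_\pi-V_{\pi'}=(3a_\pi+4c_\pi)-(3c_\pi+4a_\pi)=c_\pi-a_\pi,$$
so the total current is zero.

If $\pi$ is terminated, the current into the terminator is $2V_\pi/8=3a_\pi/4+c_\pi$. The total is then $7a_\pi/4$. ∎

The matrix $H$ has no non-zero entry between two inputs or between two outputs. An amplitude entering an input therefore leaves only through the outputs, which is what gives the network a direction.

### 5.2 Composing Rings

*Proof of Theorem 4.1.*

**Construction of $G$.** Take one ring for each vertex of $D$, and one extra ring $z$. Add the following wires:

- for each arc $(u,v)$, a wire from an output of $u$ to an input of $v$;
- a wire from port 1 of $z$ to an input of $\sigma$;
- a wire from port 3 of $z$ to an output of $\tau$.

At each vertex of $D$, use input 2 before input 0, and output 1 before output 3. Such a ring has at most three wires, so ports 0 and 3 are never both wired. Hence the entry of $H$ between any wired input and any wired output is $+1$.

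Terminate all remaining ports. Let $(s,t)$ be port 2 of $z$, and keep only the component containing $z$. Call this circuit $G_0$. Obtain $G$ by replacing every edge of $G_0$ with a path of 7 edges. It has at most $448(n+1)$ edges and is built in $O(n)$ time.

**Choice of Amplitudes.** Put
$$F(v)=\sum_{W:\ \sigma\to v}4^{-|W|},\qquad F^*(v)=\sum_{W:\ v\to\tau}4^{-|W|}.$$
Then $F(\sigma)=F^*(\tau)=1$, and $F(\tau)=F^*(\sigma)=S$, where $S=S(D)$. Also,
$$F(v)=\tfrac14\sum_{(u,v)}F(u)\quad(v\ne\sigma),\qquad F^*(u)=\tfrac14\sum_{(u,v)}F^*(v)\quad(u\ne\tau).\tag{1}$$

Choose the incoming amplitudes in $G_0$ as follows.

- On the wire of an arc $(u,v)$, use $F(u)$ at the input of $v$ and $F^*(v)$ at the output of $u$.
- At the wired input of $\sigma$ and the wired output of $\tau$, use 4.
- At $z$, use $a=(0,S,16,S)$.
- At every other port, use 0.

By (1), the ring of a vertex $v$ has outgoing amplitude $F(v)$ at each wired output and $F^*(v)$ at each wired input. In the two cases excluded from (1), the outgoing amplitude is $4/4=1$, as required. The ring $z$ has $c=(0,4,S/2,4)$. Thus every wire satisfies the condition of Lemma 5.1.

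**The Resistance.** The only terminated port with non-zero incoming amplitude is $(s,t)$. Lemma 5.1 gives $L\varphi=28\chi$ in $G_0$. The potential at $s$ is $48+2S$, and the potential at $t$ is its negative. Therefore
$$R(G_0)=\frac{96+4S}{28}=\frac{24+S}{7},\qquad R(G)=7R(G_0)=24+S.$$

If $D$ is acyclic, all amplitudes lie in $\mathbb Z[1/2]$. Interpolating and normalizing the current divide only by powers of 2 and by 7. So the solution for $G$ lies in $\mathbb Z[1/14]$. ∎

## 6 Hardness of Computing One Resistance

We control degrees and path lengths with *hubs*. A hub of depth $\ell$ consists of two subtrees of the complete binary tree, each with all its leaves at depth $\ell$. The first is directed towards its root, and its leaves are *entries*. The second is directed away from its root, and its leaves are *exits*. One arc goes from the first root to the second.

There is exactly one path from each entry to each exit, and it has length $2\ell+1$. A hub can have up to $2^\ell$ entries and $2^\ell$ exits, and it uses $O(\ell)$ vertices per leaf. The *hub of a vertex* has one entry for each incoming arc, one exit for each outgoing arc, one spare entry and one spare exit.

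### 6.1 Closed Walks as a Digit

**Lemma 6.1.** *Fix $k\ge1$. Let $\Gamma$ be a digraph with adjacency matrix $A$, at most $N$ vertices and at most $N$ arcs, where $N\ge2$. Let $v_0,\dots,v_{q-1}$ be distinct vertices. In $\tilde O(N)$ time one can construct a subcubic circuit $G$ and integers $h\le\Lambda=O(q\log N)$ such that:*

1. *$G$ has between $N$ and $O(N\log N)$ edges;*
2. *$Y=4^\Lambda(R(G)-24)$ is an integer in $[0,4^\Lambda)$;*
3. *in base $4^h$, the digit of $Y$ with weight $4^{h(q-1)}$ is $\sum_i(A^k)_{v_iv_i}$;*
4. *for every $Q$ coprime to 14, the resistance modulo $Q$ is defined and equals $R(G)\bmod Q$.*

*Proof.*

**Construction of $G$.** Let $\ell=\lceil\log_2(N+1)\rceil$ and $h=k\ell$. For each vertex $v$ and each $r=0,\dots,k$, take a copy $(v,r)$ of the depth-$\ell$ hub of $v$. For each arc $(u,v)$ and each $r<k$, add an arc from the corresponding exit of $(u,r)$ to the corresponding entry of $(v,r+1)$.

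Add two directed paths
$$\sigma=y_0\to y_1\to\dots\to y_{h(q-1)},\qquad z_0\to z_1\to\dots\to z_{h(q-1)}=\tau.$$
For each $i$, add an arc from $y_{hi}$ to the spare entry of $(v_i,0)$, and an arc from the spare exit of $(v_i,k)$ to $z_{hi}$.

This digraph $D$ is admissible and acyclic, and it has $O(N\log N)$ vertices. Apply Theorem 4.1, and attach a pendant path of $N$ edges at a vertex of degree 2. The pendant path carries no current, so Items 1 and 4 hold.

**Reading the Digit.** The paths from $\sigma$ to $\tau$ correspond bijectively to the length-$k$ walks of $\Gamma$ from some $v_i$ to some $v_j$. Such a path has length
$$\lambda+h(q-1+i-j),\qquad\text{where }\lambda=(k+1)(2\ell+2)+1.$$
Set $\Lambda=\lambda+2h(q-1)$. Then
$$Y=4^\Lambda S(D)=\sum_{i,j}(A^k)_{v_iv_j}\,(4^h)^{q-1+j-i}.$$

The digraph $\Gamma$ has at most $N^k<4^h$ walks of length $k$, so this sum has no carries in base $4^h$. The terms with $i=j$ form exactly the digit in Item 3. Finally, $Y<4^{h(2q-1)}\le4^\Lambda$, because $\lambda\ge h$. ∎

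### 6.2 Reduction From $k$-Cycle

*Proof of Theorem 4.2, Part 2.* Suppose that such an algorithm exists. We may assume $\varepsilon<\beta$. Fix any $k$, and take a $k$-Cycle instance. After deleting isolated vertices and doubling $N$, we may assume it has at most $N$ vertices and $N$ arcs.

**Reduction to a Trace.** As in colour-coding [AYZ95], colour the vertices independently and uniformly by $\mathbb Z/k\mathbb Z$. Keep only the arcs that increase the colour by 1, and let $A$ be the new adjacency matrix. Every remaining closed walk of length $k$ is a cycle, and a given $k$-cycle survives with probability at least $k^{-k}$. It therefore suffices to compute $\operatorname{tr}(A^k)$ for a constant number of colourings.

**Computing the Trace.** Let $q=\lfloor N^\beta/\log^2N\rfloor$. Partition the vertices into $\tilde O(N^{1-\beta})$ groups of size at most $q$, and apply Lemma 6.1 to each group.

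Each circuit has $m\ge N$ edges and $\Lambda=o(N^\beta)$. For large $N$, the error $2^{-m^\beta}$ is less than $4^{-\Lambda}/2$, so rounding recovers $Y$ exactly. Repeat each call $O(\log N)$ times and take the majority value of $Y$. With high probability all these values are correct, and the digits from Item 3 add up to $\operatorname{tr}(A^k)$.

**Running Time.** Each group takes $\tilde O(N^{1+\beta-\varepsilon})$ time, including the construction. The total is $\tilde O(N^{2-\varepsilon})$. Since $\varepsilon$ does not depend on $k$, this contradicts the hypothesis. ∎

*Proof of Theorem 4.3.* Use the same circuits, and let $\Lambda_0=o(N^\beta)$ be the largest value of $\Lambda$. Take the least power $Q$ of $p$ exceeding $4^{\Lambda_0}$. For large $N$ we have $Q\le2^{m^\beta}$. By Items 2 and 4 of Lemma 6.1, the resistance modulo $Q$ determines $Y\bmod Q$, which equals $Y$. The rest of the proof is unchanged.

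For prime moduli, choose one prime $Q\in(4^{\Lambda_0},2\cdot4^{\Lambda_0}]$. Random sampling and the Miller–Rabin test find it in $\tilde O(\Lambda_0^3)$ time. The total time is $\tilde O(N^{2-\varepsilon}+N^{3\beta})$, which contradicts the hypothesis when $\beta<2/3$. ∎

### 6.3 Reduction From Matrices Over $\mathbb Z_p$

*Proof of Theorem 4.4.* Let $C\in\mathbb Z_p^{n\times n}$. We may assume $N\ge n$, since otherwise $C$ is singular.

**Construction of $G$.** Put $\ell=\lceil\log_2(pn)\rceil$ and $\kappa=2\ell+2$. Let $M$ be the integer matrix with entries in $\{0,\dots,p-1\}$ such that
$$K:=4^\kappa I-M\equiv C\pmod p.$$
View $M$ as the adjacency matrix of a directed multigraph, which has $O(N)$ arcs. Replace each vertex by its hub of depth $\ell$, with each arc running from its own exit to its own entry.

Choose $u,v\in\{0,1\}^n$ independently and uniformly. Let $\sigma$ be the root of a binary out-tree with $n$ leaves, all at depth $\ell$. If $u_i=1$, add an arc from its $i$-th leaf to the spare entry of hub $i$. Symmetrically, connect the spare exits selected by $v$ to an in-tree rooted at $\tau$. Apply Theorem 4.1 to this admissible digraph, which has $O(N\log N)$ vertices.

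**Correctness.** A walk of length $r$ between selected vertices of the multigraph becomes a walk of length $\kappa r+4\ell+3$ from $\sigma$ to $\tau$. The row sums of $M$ are less than $4^\kappa$, so
$$R(G)-24=4^{-4\ell-3}\sum_{r\ge0}4^{-\kappa r}u^\top M^rv=4^{\kappa-4\ell-3}\,u^\top K^{-1}v.$$

Call a rational number *$p$-integral* if $p$ does not divide its reduced denominator. If $C$ is non-singular, then $R(G)$ is $p$-integral by Cramer's rule.

If $C$ is singular, then $\det K^{-1}$ is not $p$-integral, so some entry $(K^{-1})_{ij}$ is not. Fix all coordinates except $u_i$ and $v_j$. That entry is a signed sum of the four possible values of $u^\top K^{-1}v$, so one of the four is not $p$-integral. Hence $R(G)$ fails to be $p$-integral with probability at least $1/4$, and a constant number of trials suffices. ∎

### 6.4 The Matching Algorithm

*Proof of Theorem 4.2, Part 1.* We use the following consequence of near-linear time solvers [ST04], in the finite-precision form of [KOSZ13]. Given an integer vector $r\perp\mathbf1$ with entries of size $m^{O(1)}$, one can find $y$ with $\|Ly-r\|_\infty\le1$ in expected $\tilde O(m)$ time. Rounding $y$ to integers leaves a residual of at most $2m$.

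As in [Wan06], start with $r_0=\chi$. In step $i$, find an integer vector $y_i$ such that $r_{i+1}=2r_i-Ly_i$ satisfies $\|r_{i+1}\|_\infty\le2m$. Every $r_i$ is an integer vector orthogonal to $\mathbf 1$. Writing $L^+$ for the pseudoinverse, after $T$ steps we have
$$\chi^\top L^+\chi=\sum_{i<T}2^{-i-1}\chi^\top y_i+2^{-T}\chi^\top L^+r_T.$$

The non-zero eigenvalues of $L$ are at least $m^{-2}$. Thus $T=b+O(\log m)$ makes the last term at most $2^{-b}$ in absolute value. Each integer $\chi^\top y_i=\chi^\top L^+(2r_i-r_{i+1})$ has $O(\log m)$ bits, so the total time is $\tilde O(mb)$.

By the matrix-tree theorem, the denominator of the resistance is at most $2^m$. Taking $b=2m+2$ and applying fast continued fraction reconstruction recovers it exactly. ∎

## 7 Hardness Threshold for Symbolic Matrices

### 7.1 Degree Two and Multiplicity Two

The reduction of [CGH+21] to $\mathcal{SM}[1,3]$ splits each row into equations with at most three terms, after which each equation can be scaled by its own variable. The next lemma proves the rest of Theorem 4.5, Part 1.

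**Lemma 7.1.** *Matrices with a given support of size $N$ have a projection to $\mathcal{SM}[2,2]$ with $3N$ terms.*

*Proof.* For each position $e=(i,j)$ in the support, add a row and a column, both indexed by $e$, and two variables $x_e,y_e$. Set
$$B_{i,e}=A_{ij}x_e,\qquad B_{e,j}=y_e,\qquad B_{e,e}=-x_ey_e,$$
and let all other entries be zero. Each variable occurs twice. The Schur complement of $B$ onto the original indices is $A$, so $\det B=\det A\cdot\prod_e(-x_ey_e)$. ∎

### 7.2 Factoring the Coefficients

The remaining classes are $\mathcal{SM}[1,2]$ and $\mathcal{SM}[d,1]$. A *basic factor* of a pattern is either a single coefficient $c_e$ or an expression
$$\prod_{e\in S}c_e\pm\prod_{e\in S'}c_e$$
with $S,S'$ disjoint non-empty sets of terms.

**Lemma 7.2.** *Take a pattern in $\mathcal{SM}[1,2]$ or $\mathcal{SM}[d,1]$, and treat its coefficients $c_e$ as indeterminates. The coefficient of each monomial of $\det B$ is zero or, up to sign, a product of basic factors.*

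*Proof.* A *matching* is a set of terms containing exactly one term in each row and each column. The determinant is a signed sum over matchings. In $\mathcal{SM}[d,1]$, distinct matchings have distinct monomials, and the claim follows.

Now take a pattern in $\mathcal{SM}[1,2]$, and fix a matching $M$. If the variable of a term $e$ occurs in a second term, call that term $e'$. Let $U$ be the set of $e\in M$ such that $e'$ exists and is not in $M$. Every matching with the same monomial as $M$ has the form
$$M_S=(M\setminus S)\cup\{e':e\in S\}$$
for a unique $S\subseteq U$.

Define $\rho,\gamma:U\to M$ by letting $\rho(e)$ be the term of $M$ in the row of $e'$, and $\gamma(e)$ the term of $M$ in the column of $e'$. Then $M_S$ is a matching exactly when $\rho(S)=S=\gamma(S)$. Call such a set $S$ *closed*.

A set is closed exactly when it is both a union of cycles of $\rho$ and a union of cycles of $\gamma$. Unions, intersections and differences of closed sets are therefore closed. It follows that the minimal non-empty closed sets $S_1,\dots,S_t$ are disjoint, and the closed sets are exactly their unions.

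Exchanging $S_i$ composes the permutation of the matching with a fixed permutation of the rows of $S_i$. Let $\eta_i$ be the sign of the latter. These row sets are disjoint, so the signs multiply. The coefficient of the monomial is thus
$$\operatorname{sgn}(M)\prod_{e\in M\setminus\bigcup_iS_i}c_e\ \prod_{i=1}^t\Bigl(\prod_{e\in S_i}c_e+\eta_i\prod_{e\in S_i}c_{e'}\Bigr).\qquad∎$$

### 7.3 Multiples of the Determinant

The next lemma is due to Andrews [And22], building on [AF22], up to the constants. We include a proof of the version we use.

**Lemma 7.3.** *If a division-free circuit with $s$ multiplications computes a non-zero multiple of the $n\times n$ determinant over $\mathbb C$, then $s\ge\lfloor n/3\rfloor^\omega/6$. Linear operations are free.*

*Proof.* Let $\mathcal C_s$ be the Zariski closure of the set of polynomials computable with $s$ multiplications, inside the space of polynomials of degree at most $2^s$. Membership is preserved by affine substitutions, scaling, and adding constants.

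The multiples of $\det$ in $\mathcal C_s$ form a non-zero closed cone. It is stable under $A\mapsto T_1AT_2$, where $T_1$ is invertible lower triangular and $T_2$ is invertible upper triangular. By Borel's fixed point theorem, a connected solvable group acting on a non-empty projective variety has a fixed point. So the cone contains a non-zero $g$ on which these substitutions act by a character.

Characters are trivial on unitriangular matrices. The $LDU$ factorization of a generic $A$ then gives, after scaling $g$,
$$g(A)=\prod_{i=1}^n\delta_i(A)^{w_i},$$
where $\delta_i(A)$ is the $i$-th pivot and the $w_i$ are integers. Restricting to diagonal matrices shows that every $w_i\ge1$, because $\det$ divides $g$.

Let $r=\lfloor n/3\rfloor$, and let $X,Y,Z$ be $r\times r$ matrices of variables. Substitute
$$A=\begin{pmatrix}I&X&0\\0&I&Y\\\epsilon Z&0&I\end{pmatrix}\oplus I_{n-3r}.$$
Eliminating the first two blocks turns the third into $I+\epsilon ZXY$. Hence
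$$g(A)=1+\epsilon\sum_{i=1}^rw_{2r+i}(ZXY)_{ii}+O(\epsilon^2).$$
Subtract 1, divide by $\epsilon$, let $\epsilon\to0$, and rescale the rows of $Z$. This shows that $\operatorname{tr}(ZXY)\in\mathcal C_s$.

If a polynomial is computable with $s$ multiplications, its gradient is computable with $3s$ [BS83]. A bilinear map obtained as the bilinear part of polynomials computable with $3s$ multiplications has rank at most $6s$ [BCS97]. Applying this to the derivatives in $Z$ and passing to the closure, $r\times r$ matrix multiplication has border rank at most $6s$. By Bini's theorem, this border rank is at least $r^\omega$ [BCS97]. ∎

### 7.4 Lower Bound for Reductions

*Proof of Theorem 4.5, Part 2.* We use two standard facts. The determinant is irreducible, and it divides every polynomial that vanishes on all real singular matrices. The second holds because singular matrices are the products of $n\times(n-1)$ and $(n-1)\times n$ matrices, so the real ones are Zariski dense among the complex ones.

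**Projections.** Suppose that a projection exists. Since $B$ is non-singular at $A=I$, some coefficient of $\det B$ is a non-zero polynomial in $A$. It vanishes on all singular $A$, so $\det A$ divides it.

By Lemma 7.2, $\det A$ divides a non-zero basic factor. Under a projection, this factor has at most two monomials in the entries of $A$, so its Newton polytope has dimension at most 1. Newton polytopes add under multiplication, so the same must hold for $\det A$. But the Newton polytope of $\det A$ has $n!\ge6$ vertices, a contradiction.

**Algebraic Reductions.** Consider a reduction of cost $T$. Along each path taken by some input, represent every value by a numerator and a denominator, using the usual rules for fractions without cancellation. Each operation takes at most three polynomial multiplications. A denominator is non-zero at every input that reaches its node.

Let $\mathcal F$ be the finite set of numerators of all tested values and of all basic factors at the leaves. Evaluating a basic factor takes no more operations than the number of terms. So each member of $\mathcal F$ has a division-free circuit with at most $3T$ multiplications.

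We claim that some non-zero member of $\mathcal F$ is divisible by $\det A$. Otherwise $\det A$ does not divide the product of the non-zero members. There is then a real singular matrix $A_0$ at which none of them vanishes.

Every value tested on the path of $A_0$ is either identically zero, or continuous and non-zero at $A_0$. All inputs near $A_0$ therefore reach the same leaf. Choose a non-singular input $A_1$ among them.

Some coefficient of $\det B$ is non-zero at $A_1$. By Lemma 7.2 it is a signed product of basic factors, whose numerators must be non-zero members of $\mathcal F$. None of these vanishes at $A_0$. So $B$ is non-singular at $A_0$, contradicting the correctness of the reduction.

This proves the claim, and Lemma 7.3 gives $3T\ge\lfloor n/3\rfloor^\omega/6$. ∎
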